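# A Stein Effect in Active Learning for Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner chooses which points of a pool to have labelled, and then fits a model. When the fit is by maximum likelihood, Chaudhuri, Kakade, Netrapalli and Sanghavi showed that two stages of queries match the error of the best sampling distribution.

We ask whether this benchmark can be dominated by changing only the queries. The learner must still return the plain maximum likelihood estimate. To leading order, it must be no worse than the benchmark anywhere and better somewhere.

For generalized linear models with a scalar response, we show that the answer depends only on the dimension $d$. If $d\le4$, domination is impossible on every pool, with any number of rounds. If $d\ge5$, three rounds achieve it on every pool. The gain can be large. For linear regression on an orthonormal pool, where passive sampling is already the best distribution, queries can reduce the error at a chosen parameter by a factor of order $d^2$ at no leading-order cost elsewhere. We prove that this order is the best possible.

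## 1 Introduction

In pool-based active learning, a learner holds unlabelled examples $U$ and a class of models indexed by $\theta\in\mathbb R^d$, and may request $m$ labels. Chaudhuri, Kakade, Netrapalli and Sanghavi [4] studied learners that finish with maximum likelihood estimation (MLE). If queries are drawn from a distribution $\Gamma$, the log-likelihood error on $U$ is governed by $\mathrm{Tr}(I_\Gamma(\theta)^{-1}I_U(\theta))/m$, where $I_\Gamma$ and $I_U$ are Fisher information matrices. Their two-stage algorithm attains the minimum $V(\theta)$ of this trace.

The introduction of [4] interprets $V$ as a lower bound for MLE after any number of rounds, although the bound is proved for independent draws from a fixed $\Gamma$. The same paper remarks that a different estimator, such as James–Stein, could do slightly better. Together these suggest a question. *If the estimator must remain the MLE, can the queries themselves produce a Stein effect?*

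There is a mechanism by which they might. Suppose the learner has a guess $\theta_0$. It can stop sampling the directions in which its estimate already agrees with the guess, and continue in the others. This pulls the MLE towards $\theta_0$. It also unbalances the design, and the guess may be wrong. We call a strategy *safe* if it nevertheless keeps the guarantee $V$, locally uniformly in the true parameter.

We determine exactly when a safe strategy can beat $V$. For $d\le4$ it never can. For $d\ge5$ it always can, for every pool and every guess. The threshold is therefore five, whereas for estimators it is three. We then determine how large the gain can be on the orthonormal pool, where $V=d$. The smallest value that a safe strategy can attain at its guess is of order $1/d$.

### 1.1 Related Work

The trace criterion of [4] was analyzed further in [19] and, for multinomial logistic regression, in [5]. Local asymptotic minimax bounds for fully adaptive experiments are proved in [1, 13]. Such bounds control the worst error over a neighborhood. They do not say whether a procedure that attains them can be dominated. For estimators under a fixed design, that question goes back to Stein [20] and Hájek [7].

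Several gains from adaptivity are known. A learner can estimate unequal noise levels and approach the best fixed allocation [14]. Lane [11] improves on all fixed designs by adapting to ancillary statistics. His gain is of second order and vanishes in the Gaussian linear model. Ours is of first order and is present in that model. Shrinkage has been combined with sequential sampling [17] and adaptive allocation [18], but these works shrink the estimator. A teacher who knows the true parameter can improve the MLE by discarding data [15]. Our learner does not know the parameter and must use every label it requests.

The closest idea comes from loss estimation. Johnstone [8] showed that the unbiased estimate of the loss of a Gaussian sample mean is inadmissible from dimension five on; see also [6]. We use the twice-iterated Stein identity that underlies his result, and our six-point example uses his type of correction. A loss estimator may use any correction function. A query rule can only move a fixed budget among given points, so the Laplacian is replaced by a system of operators that depends on the pool and need not be elliptic. Solving this system for every pool is the main step of our upper bound.

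Our impossibility proof combines locally asymptotically quadratic limits [12], Blyth's method [3], and the test function argument for critical exponents [16]. To our knowledge, neither the threshold for query rules nor the size of the gain was previously known.

## 2 The Model

The pool is $U=\{x_1,\dots,x_n\}\subset\mathbb R^d$, and $U$ also denotes the uniform distribution on it. Each query at $x$ returns a fresh label with density
$$p(y\mid x,\theta)=\exp\big(y\,\theta^\top x-A(\theta^\top x)\big)$$
with respect to a measure on $\mathbb R$ that is not a point mass. As in [4], a point may be queried repeatedly. Linear, logistic and Poisson regression have this form. The following condition is in force throughout.

**Condition 1.** The pool spans $\mathbb R^d$. The parameter set $\Theta$ is compact and convex with nonempty interior. The function $A$ is finite on an open interval containing every $\theta^\top x_i$ with $\theta\in\Theta$.

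On the relevant range, $A''$ then lies between two positive constants, $A'''$ is bounded, and the labels have bounded fourth moments. Write $I(x,\theta)=A''(\theta^\top x)xx^\top$ and $I_\Gamma(\theta)=\mathbb E_{x\sim\Gamma}I(x,\theta)$. The benchmark is
$$V(\theta)=\min_\Gamma\ \mathrm{Tr}\big(I_\Gamma(\theta)^{-1}I_U(\theta)\big).$$

A *strategy* gives, for each budget $m$, a sequential and possibly randomized rule that makes at most $m$ queries. Its output $\hat\theta$ is a measurable maximizer over $\Theta$ of the likelihood of all the labels received. Let $L_U$ be the expected negative log-likelihood on $U$ when labels follow $\theta$. The *normalized error* is
$$R_m(\theta)=2m\,\mathbb E_\theta\big[L_U(\hat\theta)-L_U(\theta)\big].$$
The factor $2$ cancels the $1/2$ in the Taylor expansion of $L_U$.

**Definition 1.** A strategy is *safe* if $\limsup_m R_m(\theta_m)\le V(\theta)$ whenever $\theta_m\to\theta$ and $\theta$ is interior to $\Theta$.

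Allowing $\theta_m$ to move excludes Hodges-type strategies, which gain at one point and lose nearby.

Fix an interior point $\theta_0$, the guess. Except in Theorem 2 and Section 5, we choose linear coordinates in which $I_U(\theta_0)$ is the identity. Let $w$ be a distribution attaining $V:=V(\theta_0)$, with support $J$, and put
$$a_i=\sqrt{A''(\theta_0^\top x_i)}\,x_i,\qquad M_*=\sum_i w_ia_ia_i^\top,\qquad \Sigma_*=M_*^{-1},\qquad z_i=\Sigma_*a_i .$$
Then
$$\sum_i w_iz_iz_i^\top=\Sigma_*,\qquad |z_i|^2\le V\ \text{ for all }i,\qquad |z_i|^2=V\ \text{ for }i\in J. \tag{1}$$
This is the classical equivalence theorem [10]. Indeed, moving mass from $w$ towards $x_i$ changes the objective at the rate $V-|z_i|^2$. These rates are nonnegative, and their $w$-average is zero.

Norms $|\cdot|$ are Euclidean or Frobenius. Positive constants $c,C$ may change from line to line. They may depend on the model, the pool and $\theta_0$, except in Theorem 2 and its proof, where they are universal.

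## 3 Algorithm

The algorithm starts with a small pilot sample. If the pilot rules out the guess, it proceeds as in [4]. Otherwise it spends half its budget according to $w$, and uses the result to perturb the final proportions.

To define the perturbation, suppose $d\ge5$. For $i\in J$, set
$$p_i(\xi)=(z_i^\top\xi)(z_i^\top\Sigma_*\xi),\qquad q_i(\xi)=p_i(\xi)-\frac1{|J|}\sum_{j\in J}p_j(\xi).$$
Let $b:\mathbb R^d\to\mathbb R^J$ have Fourier transform
$$\hat b(\xi)=-\frac{q(\xi)}{|q(\xi)|^2}\,|\xi|^{4-d}e^{-|\xi|^2/2}, \tag{2}$$
and put $b_i=0$ for $i\notin J$. Lemma 5 shows that $b$ is well defined and bounded, with $\sum_i b_i=0$. Hence, for small $\varepsilon>0$, the vector $\gamma(y)=w+\varepsilon b(y)$ is a distribution satisfying $\gamma(y)\ge w/2$.

> **Algorithm 1.** Input: $U$, $\theta_0$, $\varepsilon$ and a large budget $m$. Let $m'=m-n\lceil\sqrt m\rceil$.
>
> 1. Query every point $\lceil\sqrt m\rceil$ times and compute the MLE $\theta_1$.
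> 2. If $|\theta_1-\theta_0|>m^{-1/8}$, take a distribution $\Gamma_1$ attaining $V(\theta_1)$. Query each $x_i$ another $\lfloor m'\Gamma_1(i)\rfloor$ times and go to Step 5.
> 3. Query each $x_i$ another $\lfloor m'w_i/2\rfloor$ times. Summing over these new pairs $(x,y)$, compute
> $$Y=\frac{2}{\sqrt m}\,\Sigma_*\sum\big(y-A'(\theta_0^\top x)\big)x .$$
> 4. Query each $x_i$ until it has $\lfloor m'\gamma_i(Y)\rfloor$ labels besides those of Step 1.
> 5. Return the MLE computed from all labels.

There are at most three rounds. In linear regression $w$ is optimal at every parameter, so Steps 1 and 2 can be dropped.

## 4 Performance Guarantees

We now state the two main results. All proofs are in Appendix A.

**Theorem 1.** *Let $\theta_0$ be any interior point of $\Theta$.*

*(a) If $d\le4$, every safe strategy satisfies*
$$\lim_{m\to\infty} R_m(\theta_0+u/\sqrt m)=V(\theta_0)\qquad\text{for all }u\in\mathbb R^d .$$
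*The same holds in every dimension for a safe strategy that fixes all its remaining queries after seeing $m_1=o(m)$ labels.*

*(b) If $d\ge5$ and $\varepsilon$ is a small enough constant, Algorithm 1 is safe, and for some $c>0$,*
$$\lim_{m\to\infty} R_m(\theta_0+u/\sqrt m)\le V(\theta_0)-\frac{c}{(1+|u|)^4}\qquad\text{for all }u\in\mathbb R^d .$$

**Theorem 2.** *Consider linear regression with $N(0,1)$ noise, $U=\{e_1,\dots,e_d\}$ and $\Theta=[-1,1]^d$, so that $V\equiv d$. There are universal constants $c,C>0$ such that, for every $d$:*

*(a) every safe strategy has $\liminf_m R_m(0)\ge c/d$;*

*(b) some safe strategy has $\limsup_m R_m(0)\le C/d$.*

### 4.1 Discussions

Theorem 1 settles whether the lower bound of [4] extends to safe strategies with many rounds. It does for $d\le4$, and it fails on every pool for $d\ge5$. Part (a) also shows that no gain is available from redesigning the second stage after a small pilot.

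As with the James–Stein estimator, the gain is local. It occurs within distance of order $m^{-1/2}$ of the guess and fades as $|u|$ grows, in agreement with the minimax bounds of [1, 13]. Both theorems let $m\to\infty$ with the pool fixed, and we do not claim exact domination at a finite budget.

The constant in Theorem 1(b) depends on the pool and may be small. Theorem 2 shows that the effect itself need not be small. On that pool, the James–Stein estimator with equal allocation has normalized error $2$ at the origin, while the MLE with well-chosen queries has error $O(1/d)$.

### 4.2 Proof Outline

The proof of Theorem 1 has three parts. The strategy for Theorem 2 is described in Section 5.

#### 4.2.1 Ruling Out a Gain

Let $\mathcal M=\{\sum_i\gamma_ia_ia_i^\top:\gamma\ge0,\ \sum_i\gamma_i\le1\}$. If $x_i$ is queried $N_i$ times, set
$$M_m=\frac1m\sum_iN_ia_ia_i^\top\in\mathcal M,\qquad X_m=\sqrt m(\hat\theta-\theta_0).$$
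The limit of $M_m$ may be random or singular, and $X_m$ need not be asymptotically normal. The limiting likelihood, however, has a Gaussian form.

**Lemma 1.** *Fix a safe strategy. Every sequence of budgets tending to infinity has a subsequence along which, for all $u$, the law of $(M_m,X_m)$ under $\theta_0+u/\sqrt m$ converges to a probability measure*
$$P_u(dM,dx)=e^{-(u-x)^\top M(u-x)/2}\,\nu(dM,dx), \tag{3}$$
*where the $\sigma$-finite measure $\nu$ does not depend on $u$. Along this subsequence,*
$$R(u):=\mathbb E_u|X-u|^2\le\liminf_m R_m(\theta_0+u/\sqrt m)\le V .$$

**Lemma 2.** *Let probability measures $P_u$ on $\mathcal M\times\mathbb R^d$ have the form (3), with $R\le V$ everywhere. If $d\le4$, or if the law of $M$ does not depend on $u$, then $M=M_*$ almost surely and $R\equiv V$.*

#### 4.2.2 Computing the Error of a Perturbed Design

For a matrix field $F$, write $\operatorname{div}^2F=\sum_{j,k}\partial_j\partial_kF_{jk}$. The next lemma describes the Gaussian limit of Steps 3 and 4.

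**Lemma 3.** *Let $M_0\succ0$. Let $M(y)\succeq M_0/2$ be bounded, with bounded continuous first and second derivatives, and put $\Sigma(y)=M(y)^{-1}$. Let $Y\sim N(u,2M_0^{-1})$ and, given $Y$, let $Z\sim N(0,M(Y)-M_0/2)$. Then*
$$\mathbb E\left|\Sigma(Y)\left(\tfrac12M_0(Y-u)+Z\right)\right|^2=\mathbb E\left[\mathrm{Tr}\,\Sigma(Y)+\operatorname{div}^2(\Sigma^2)(Y)\right]. \tag{4}$$

Take $M_0=M_*$ and $M(y)=\sum_i\gamma_i(y)a_ia_i^\top$. Since $w$ is optimal, the trace term exceeds $V$ by only $O(\varepsilon^2|b|^2)$. To first order, the other term is $-2\varepsilon\sum_ip_i(\nabla)b_i$. We therefore need $\sum_ip_i(\nabla)b_i$ to dominate $|b|^2$ on all of $\mathbb R^d$.

#### 4.2.3 Constructing the Perturbation

The denominator in (2) can vanish. On the orthonormal pool, for example, it vanishes along every direction $(\pm1,\dots,\pm1)$. The key fact is that, on every pool, it is small only near finitely many lines.

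**Lemma 4.** *For all $\delta>0$, the set $\{\xi:\frac12\le|\xi|\le2,\ |q(\xi)|\le\delta|\xi|^2\}$ has volume at most $C\delta^{d-1}$.*

**Lemma 5.** *Let $d\ge5$. Formula (2) defines a real $C^2$ function with $\sum_ib_i=0$ and*
$$|b(y)|+|\nabla b(y)|+|\nabla^2b(y)|\le \frac{C}{(1+|y|)^{2}},\qquad \sum_{i\in J}p_i(\nabla)b_i(y)\ge \frac{c}{(1+|y|)^{4}}.$$

The last lemma returns from the Gaussian limit to the actual labels.

**Lemma 6.** *Run Algorithm 1 under $\theta_m\to\theta$, with $\theta$ interior, and let $u_m=\sqrt m(\theta_m-\theta_0)$. If $u_m\to u$, then $R_m(\theta_m)$ converges to (4) with the above choice of $M_0$ and $M(y)$. If $|u_m|\to\infty$, then $R_m(\theta_m)\to V(\theta)$.*

## 5 Illustrative Examples

We now work in the setting of Theorem 2, where the MLE is the vector of sample means, clipped to $\Theta$. It is convenient to use continuous time, with one unit standing for about $m/d$ labels. The labels at $e_i$ become a path
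$$B_i(t)=u_it+W_i(t),$$
where the $W_i$ are independent standard Brownian motions. The sample mean is $Y_i(t)=B_i(t)/t$. A rule reveals path $i$ up to a time $T_i$, with $\sum_iT_i\le d$, and its risk is $\mathbb E\sum_i(Y_i(T_i)-u_i)^2$. Equal allocation has risk $d$. The proof of Theorem 2(b) shows how to run such rules with actual labels.

### 5.1 Six Points

For $d=6$ there is a dominating rule in closed form. Reveal all paths up to time $1/2$, and compute
$$\rho^2=\sum_{i\le5}Y_i(\tfrac12)^2,\qquad g=\frac{2}{15(1+\rho^2)} .$$
Then take $T_1=\dots=T_5=(1+g)^{-1/2}$ and $T_6=6-5T_1$. All these times exceed $1/2$.

Apply Lemma 3 with $M_0$ the identity and $M=\mathrm{diag}(T_i)$. With $h=\sqrt{1+g}-1\le g/2$,
$$\mathrm{Tr}\,\Sigma=6+\frac{30h^2}{1+6h}\le6+\frac{2}{15(1+\rho^2)^2},\qquad \operatorname{div}^2(\Sigma^2)=\Delta g=-\frac{4(5+\rho^2)}{15(1+\rho^2)^3}.$$
The sum is at most $6-\frac2{15}(1+\rho^2)^{-2}$. By Jensen's inequality, the risk is at most $6-\frac2{15}(11+|u|^2)^{-2}$, which is below $6$ for every $u$.

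For $d\ge6$, apply this rule to $\lfloor d/6\rfloor$ disjoint blocks and give each remaining path time $1$. We call this the *block rule*. By Jensen's inequality again, there is a universal $\kappa>0$ such that
$$R_{\rm block}(u)\le d-\frac{\kappa d}{(1+r^2)^2},\qquad r:=|u|/\sqrt d. \tag{5}$$

### 5.2 Many Points

The slack in (5) pays for a much more aggressive rule, which stops each path when its sample mean is exactly zero. Fix a large constant $K\ge1$, and put
$$\lambda=\frac K{\sqrt d},\qquad t_0=\frac1{2+\lambda^{-2}},\qquad \alpha=\sqrt{2/\pi},\qquad \tau_i=\inf\{t\ge t_0:B_i(t)=0\}.$$

> **Algorithm 2.**
>
> 1. Reveal each path up to time $\tau_i\wedge\frac12$. Let $\zeta_i=|Y_i(\frac12)|\,\mathbf 1\{\tau_i>\frac12\}$.
> 2. Let $\mathcal E$ be the event $\sum_i\zeta_i\le2\alpha\lambda d+1/\lambda$. If $\mathcal E$ fails, finish with the block rule on the same paths.
> 3. If $\mathcal E$ holds, continue the paths in parallel, stopping path $i$ at $\tau_i$, until all have stopped or the budget is spent. That is, $T_i=\tau_i\wedge T$, where $T=\sup\{t:\sum_i(\tau_i\wedge t)\le d\}\ge1$.

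When $u=0$, only about $\sqrt d$ paths survive Step 1. They still carry enough information to detect a wrong guess.

**Lemma 7.** *There are universal $c,C>0$, and a constant $c_K>0$ depending only on $K$, such that for $d\ge d_0(K)$,*
$$P_u(\mathcal E)\le Ce^{-cKr}\ \text{ for all }u,\qquad P_0(\mathcal E^c)\le e^{-c_K\sqrt d}.$$

## 6 Conclusion

With the estimator held fixed at the MLE, the optimal sampling distribution can be dominated exactly when $d\ge5$. On the orthonormal pool, the largest gain at a point is a factor of order $d^2$.

Several questions remain. Lemma 4 uses that each label has Fisher information of rank one, so the threshold for multiclass models is open. Algorithm 2 is fully sequential, and we do not know how much of its gain survives with a bounded number of rounds. It would also be useful to identify the largest safe gain on a general pool.

## Appendix A: Proofs

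By Taylor's theorem, when $\theta$ is the true parameter,
$$2m\big[L_U(\hat\theta)-L_U(\theta)\big]=m(\hat\theta-\theta)^\top I_U(\tilde\theta)(\hat\theta-\theta) \tag{6}$$
for some $\tilde\theta$ between $\theta$ and $\hat\theta$. In particular, the left side is within constant factors of $m|\hat\theta-\theta|^2$.

**Proof of Lemma 1.** Let $S_m=m^{-1/2}\sum(y-A'(\theta_0^\top x))x$, summed over all queries. The query rule cancels from likelihood ratios. So, whenever $\theta_0+u/\sqrt m\in\Theta$, its log-likelihood ratio against $\theta_0$ is
$$\Lambda_m(u)=u^\top S_m-\tfrac12u^\top M_mu+O(|u|^3/\sqrt m),$$
with a deterministic bound on the remainder.

Under $\theta_0$, the vector $S_m$ is a sum of martingale differences with $\mathbb E|S_m|^2\le C$. Safety and (6) show that $X_m$ is tight. Pass to a subsequence along which $(M_m,S_m,X_m)$ converges in law to $(M,S,X)$.

For each fixed $v$ and large $m$, we have $\Lambda_m(X_m)\ge\Lambda_m(v)$. Taking limits for rational $v$ shows that $X$ almost surely maximizes $\Lambda(v)=v^\top S-\frac12v^\top Mv$. Hence $S=MX$, and
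$$\Lambda(u)=\tfrac12X^\top MX-\tfrac12(u-X)^\top M(u-X).$$

For fixed $u$ we have $2\Lambda_m(u)=\Lambda_m(2u)+O(1)$, so $e^{\Lambda_m(u)}$ is bounded in $L^2$. By uniform integrability, the law of $(M_m,X_m)$ under $\theta_0+u/\sqrt m$ converges to the probability measure $e^{\Lambda(u)}P_0$. This is (3) with $d\nu=e^{x^\top Mx/2}dP_0$.

By (6), the normalized loss converges in law to $|X-u|^2$. Fatou's lemma and safety give the last claim. ∎

**Proof of Lemma 2.** Write $k_M(v)=e^{-v^\top Mv/2}$, and $\Sigma=M^{-1}$ when the inverse exists. Let $\pi_r(u)=(1+|u|^2/r^2)^{-d}$. Then
$$|\nabla\log\pi_r|\le d/r,\qquad |\nabla^2\pi_r|\le Cr^{-2}\pi_r,\qquad \int\pi_r=Cr^d,\qquad\int\nabla^2\pi_r=0 .$$
Put $\ell=\sqrt{2(V+1)}$. Choose $\eta>0$ and $r_0\ge1$ with $8\ell(d/r_0+4\eta\ell)\le\log2$, and let $r\ge r_0$. Call $M$ *good* if its least eigenvalue is at least $\eta$.

*Good matrices.* We have $\langle\Sigma^2,\nabla^2k_M(v)\rangle=(|v|^2-\mathrm{Tr}\,\Sigma)k_M(v)$. Two integrations by parts give
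$$\int\pi_r(u)|u-x|^2k_M(u-x)\,du=\int\big[\pi_r\mathrm{Tr}\,\Sigma+\langle\Sigma^2,\nabla^2\pi_r\rangle\big]k_M(u-x)\,du. \tag{7}$$
For $M=\sum_i\gamma_ia_ia_i^\top\in\mathcal M$, (1) gives $\mathrm{Tr}(\Sigma_*M\Sigma_*)=\sum_i\gamma_i|z_i|^2\le V$. Therefore
$$\eta|\Sigma-\Sigma_*|^2\le\mathrm{Tr}\big[(\Sigma-\Sigma_*)M(\Sigma-\Sigma_*)\big]\le\mathrm{Tr}\,\Sigma-V. \tag{8}$$

*Other matrices.* Let $e$ be a unit eigenvector of $M$ with eigenvalue below $\eta$. Write $u=x+v+te$ with $v\perp e$. For fixed $v$, the function $t\mapsto\pi_r(u)k_M(u-x)$ varies by a factor of at most $2$ on $[-4\ell,4\ell]$. So at most half of its mass lies in $[-\ell,\ell]$. Since $|u-x|^2\ge t^2$,
$$\int\pi_r(u)|u-x|^2k_M(u-x)\,du\ge(V+1)\int\pi_r(u)k_M(u-x)\,du. \tag{9}$$

*Combining the cases.* For good $M$, set $g=\mathrm{Tr}\,\Sigma-V$ and $D=\Sigma^2-\Sigma_*^2$. For other $M$, set $g=1$ and $D=-\Sigma_*^2$. Both are bounded, and (8) gives $|D|^2\le Cg$. Define the bounded function
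$$H(u)=V-R(u)+\mathbb E_ug\ \ge\ \mathbb E_ug\ \ge\ 0 .$$
Integrate (7) and (9) against $\nu$. Since each $P_u$ has mass one and $\int\nabla^2\pi_r=0$, we obtain
$$\int\pi_rH\le-\int\langle\mathbb E_uD,\nabla^2\pi_r\rangle\,du\le Cr^{-2}\int\pi_r\sqrt H. \tag{10}$$

If the law of $M$ does not depend on $u$, the middle term vanishes, so $H=0$ almost everywhere.

Suppose instead that $d\le4$. For any $\rho\ge0$, (10) and Cauchy–Schwarz give
$$\int\pi_rH\le Cr^{-2}\int_{|u|\le\rho}\sqrt H+Cr^{(d-4)/2}\Big(\int_{|u|>\rho}\pi_rH\Big)^{1/2}.$$
Taking $\rho=0$ shows that $\int\pi_rH\le C$. Since $\pi_r\uparrow1$, the function $H$ is integrable. Letting $r\to\infty$ with $\rho$ fixed now gives $\int H\le C(\int_{|u|>\rho}H)^{1/2}$. Letting $\rho\to\infty$ shows that $H=0$ almost everywhere.

In both cases, $\mathbb E_ug=0$ for some $u$. The measures $P_u$ have the same null sets, so (8) gives $M=M_*$ almost surely under all of them. Then $dP_u/dP_0=\exp(u^\top M_*X-\frac12u^\top M_*u)$ has mean one for every $u$. This forces $X\sim N(0,\Sigma_*)$ under $P_0$, and hence $X\sim N(u,\Sigma_*)$ under $P_u$. Thus $R\equiv V$. ∎

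**Proof of Lemma 3.** Given $Y$, the squared norm has mean
$$\mathrm{Tr}\,\Sigma(Y)+\big\langle\Sigma(Y)^2,\ \tfrac14M_0(Y-u)(Y-u)^\top M_0-\tfrac12M_0\big\rangle .$$
The second matrix in the inner product equals $\nabla^2\varphi(Y)/\varphi(Y)$, where $\varphi$ is the density of $Y$. Take expectations and integrate by parts twice. ∎

**Proof of Lemma 4.** It suffices to treat small $\delta$. We show that
$$Q_\delta=\{\xi:|\Sigma_*\xi|=1,\ |q(\xi)|\le\delta\}$$
is covered by $2^{|J|}$ balls of radius $C\delta$. By homogeneity, the set in the lemma then lies within distance $C\delta$ of $2^{|J|}$ lines, which gives the volume bound.

Let $\xi\in Q_\delta$ with $\delta\le1/4$. By (1), $\sum_iw_ip_i(\xi)=|\Sigma_*\xi|^2=1$. The numbers $p_i(\xi)$ differ from each other by at most $2\delta$, so $|p_i(\xi)-1|\le2\delta$. Since $|z_i^\top\Sigma_*\xi|\le\sqrt V$, it follows that $|z_i^\top\xi|\ge1/(2\sqrt V)$ for every $i\in J$.

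We use a logarithmic potential of the kind familiar from matrix scaling [9]:
$$\Phi(\xi)=\tfrac12|\Sigma_*\xi|^2-\sum_{i\in J}w_i\log|z_i^\top\xi| .$$
By (1),
$$\nabla\Phi(\xi)=\sum_{i\in J}w_iz_i\Big(z_i^\top\Sigma_*\xi-\frac1{z_i^\top\xi}\Big)=\sum_{i\in J}w_iz_i\,\frac{p_i(\xi)-1}{z_i^\top\xi}.$$
Thus $|\nabla\Phi|\le4V\delta$ on $Q_\delta$.

The hyperplanes $z_i^\top\xi=0$ cut $\mathbb R^d$ into at most $2^{|J|}$ open convex cones. On each cone, $\nabla^2\Phi\succeq\Sigma_*^2$. Two points $\xi,\xi'$ of $Q_\delta$ in the same cone therefore satisfy
$$|\xi-\xi'|\le C|\nabla\Phi(\xi)-\nabla\Phi(\xi')|\le C\delta.\qquad∎$$

**Proof of Lemma 5.** By Lemma 4, $q\ne0$ almost everywhere. Take a smooth $\chi\ge0$ supported in $[\frac12,2]$ with $\sum_{s\in2^{\mathbb Z}}\chi(t/s)=1$ for $t>0$. Fix a multi-index $\beta$ with $|\beta|\le2$. Almost everywhere, $\xi^\beta\hat b(\xi)$ is the sum over $s,\delta\in2^{\mathbb Z}$ of the smooth functions
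$$F_{s,\delta}(\xi)=\xi^\beta\,\hat b(\xi)\,\chi\Big(\frac{|\xi|}s\Big)\,\chi\Big(\frac{|q(\xi)|}{\delta|\xi|^2}\Big).$$
Only terms with $\delta\le C$ occur, because $|q(\xi)|\le C|\xi|^2$.

By Lemma 4, the support of $F_{s,\delta}$ has volume at most $Cs^d\delta^{d-1}$. On this support, $|q|$ is comparable to $\delta s^2$, while $|\nabla q|\le Cs$, $|\nabla^2q|\le C$ and $\nabla^3q=0$. Each differentiation therefore costs a factor of at most $C/(\delta s)$. The Gaussian factor absorbs any power of $s$ when $s\ge1$. Hence
$$|\nabla^kF_{s,\delta}|\le C\,\delta^{-1}s^{2-d}(1+s)^{-3}(\delta s)^{-k},\qquad 0\le k\le3 .$$

The case $k=0$ gives $\|F_{s,\delta}\|_1\le Cs^2(1+s)^{-3}\delta^{d-2}$, which is summable. So $\xi^\beta\hat b$ is integrable and $b$ is $C^2$. Using also $k=3$ and integrating by parts,
$$|\partial^\beta b(y)|\le C\sum_{\delta\le C}\delta^{d-2}\sum_s\frac{s^2}{(1+s)^3(1+\delta s|y|)^3}.$$
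The inner sum is at most $C\min\{1,(\delta|y|)^{-2}\}$. Consequently
$$|\partial^\beta b(y)|\le\frac{C}{(1+|y|)^{2}}\sum_{\delta\le C}\delta^{d-4},$$
and this dyadic series converges because $d\ge5$.

The function $b$ is real because $\hat b$ is real and even. Since $\sum_iq_i=0$, we have $\sum_ib_i=0$. Since $\sum_ip_iq_i=|q|^2$, the function $\sum_ip_i(\nabla)b_i$ has Fourier transform $|\xi|^{4-d}e^{-|\xi|^2/2}$.

For $d>4$, the Fourier transform of $|y|^{-4}$ is a positive multiple of $|\xi|^{4-d}$ [21, Chapter V]. Hence $\sum_ip_i(\nabla)b_i(y)$ is a positive multiple of $\mathbb E|y-G|^{-4}$, with $G$ standard normal. Restricting to $|G|\le1$ gives the lower bound. ∎

**Proof of Lemma 6.** Let $\hat\gamma$ be $\Gamma_1$ or $\gamma(Y)$, according to the branch taken. The final counts are $m\hat\gamma_i+O(\sqrt m)$.

*Linearization.* Since $V(\theta_1)\le d$, we have $I_{\Gamma_1}(\theta_1)\succeq I_U(\theta_1)/d$. Also $\gamma(Y)\ge w/2$. So in both branches, for large $m$, the final negative log-likelihood is $cm$-strongly convex on $\Theta$.

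Let $S_m$ now denote $m^{-1/2}$ times the score at $\theta_m$. Strong convexity gives $\sqrt m|\hat\theta-\theta_m|\le C|S_m|$, and Burkholder's inequality gives $\mathbb E|S_m|^4\le C$. The loss (6) is thus uniformly integrable, and it suffices to find its limit in law. The same argument applied to the pilot gives $|\theta_1-\theta_m|=O_P(m^{-1/4})$.

Generate the labels to be used after Step 1 in advance. For $t\in[0,1]$, let $W_{m,i}(t)$ be $m^{-1/2}$ times the centered sum of the first $\lfloor m't\rfloor$ such labels at $x_i$. These processes are independent of the pilot. By Donsker's theorem for triangular arrays with bounded fourth moments [2], they converge to independent Brownian motions with variances $A''(\theta^\top x_i)$ per unit time.

With probability tending to one, $\hat\theta$ is interior. Expanding the score equation gives
$$\sqrt m(\hat\theta-\theta_m)=I_{\hat\gamma}(\theta)^{-1}\sum_ix_iW_{m,i}(\hat\gamma_i)+o_P(1). \tag{11}$$
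The statistic of Step 3, which can now be defined in either branch, is
$$Y=2\Sigma_*\Big(\mu_m+\sum_ix_iW_{m,i}(w_i/2)\Big),\qquad \mu_m=\sum_i\frac{\lfloor m'w_i/2\rfloor}{\sqrt m}\big(A'(\theta_m^\top x_i)-A'(\theta_0^\top x_i)\big)x_i .$$

*The case $u_m\to u$.* Here $\theta=\theta_0$, and Step 3 is reached with probability tending to one. Also $\mu_m\to M_*u/2$. In the limit, $Y\sim N(u,2\Sigma_*)$, and the sum in (11) evaluated at the times $w_i/2$ equals $\frac12M_*(Y-u)$. Given $Y$, the later increments contribute an $N(0,M(Y)-M_*/2)$ vector. By the continuous mapping theorem, (11) converges in law to the vector on the left of (4). The claim follows from (6).

*The case $|u_m|\to\infty$.* The lower bound on $A''$ gives $u_m^\top\mu_m\ge c|u_m|^2$. Hence $|Y|\to\infty$ and $b(Y)\to0$ in probability.

Let $\tilde\gamma$ equal $w$ if Step 3 is reached, and $\Gamma_1$ otherwise. It depends only on the pilot, and $\hat\gamma-\tilde\gamma\to0$ in probability. Since the limiting processes are continuous, we may replace $\hat\gamma$ by $\tilde\gamma$ in (11).

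As $\theta'\to\theta$, each $I(x_i,\theta')$ is within a factor $1+o(1)$ of $I(x_i,\theta)$. Moreover $\theta_1\to\theta$ in probability, and Step 3 is reached with vanishing probability unless $\theta=\theta_0$. Therefore
$$\mathrm{Tr}\big(I_{\tilde\gamma}(\theta)^{-1}I_U(\theta)\big)\to V(\theta)\quad\text{in probability}.$$
In any subsequential limit, $\tilde\gamma$ is thus optimal at $\theta$ and independent of the Brownian motions. Conditionally on it, (11) is $N(0,I_{\tilde\gamma}(\theta)^{-1})$. By (6), the limiting loss has mean $V(\theta)$. ∎

**Proof of Theorem 1.** *Part (a).* Suppose first that $d\le4$. Along any subsequence given by Lemma 1, Lemma 2 gives $R\equiv V$. Lemma 1 and safety then give $R_m(\theta_0+u/\sqrt m)\to V$ along that subsequence. Every sequence has such a subsequence, so the whole sequence converges.

Now let $d$ be arbitrary, and suppose the queries are fixed after $m_1=o(m)$ labels. Then $M_m$ is a function of those labels and the learner's internal randomness. The laws of these data under $\theta_0$ and $\theta_0+u/\sqrt m$ have Kullback–Leibler divergence $O(|u|^2m_1/m)\to0$. So the limiting law of $M$ does not depend on $u$, and the same argument applies.

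*Part (b).* Let $\Sigma(y)=(M_*+\varepsilon\sum_ib_i(y)a_ia_i^\top)^{-1}$. Then
$$\Sigma=\Sigma_*-\varepsilon\sum_ib_iz_iz_i^\top+O(\varepsilon^2|b|^2).$$
By (1), the linear term has trace $-\varepsilon V\sum_ib_i=0$. Similarly,
$$\Sigma^2=\Sigma_*^2-\varepsilon\sum_ib_i\big(\Sigma_*z_iz_i^\top+z_iz_i^\top\Sigma_*\big)+F(\varepsilon b),$$
where $F$ is smooth near $0$, with $F(0)=0$ and $\nabla F(0)=0$. The second derivatives of $F(\varepsilon b(y))$ are at most $C\varepsilon^2(|b||\nabla^2b|+|\nabla b|^2)$.

Lemma 5 now gives, for small $\varepsilon$ and all $y$,
$$\mathrm{Tr}\,\Sigma+\operatorname{div}^2(\Sigma^2)\le V-2\varepsilon\sum_ip_i(\nabla)b_i+\frac{C\varepsilon^2}{(1+|y|)^4}\le V-\frac{c\varepsilon}{(1+|y|)^4}.$$
By Jensen's inequality, $\mathbb E(1+|Y|)^{-4}\ge c(1+|u|)^{-4}$. Lemmas 3 and 6 give the stated bound.

Finally, let $\theta_m\to\theta$ with $\theta$ interior. Every subsequence has a further subsequence along which $u_m$ converges or $|u_m|\to\infty$. In both cases, the limit of $R_m(\theta_m)$ is at most $V(\theta)$. So the algorithm is safe. ∎

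The remaining proofs use time inversion. The process $v\mapsto Y_i(1/v)$ is a Brownian motion started at $u_i$. For $t>t_0$, the event $\tau_i>t$ says that it has no zero in $[1/t,1/t_0]$. Let $\psi(s)=P(|N(0,1)|<s)$, so that $\psi(s)\le\alpha s$. The Markov property and the reflection principle give
$$P\big(\tau_i>t\ \big|\ Y_i(s),\,s\ge t\big)=\psi\bigg(\frac{|Y_i(t)|}{\sqrt{1/t_0-1/t}}\bigg). \tag{12}$$
The right side equals $\psi(\lambda|Y_i(t)|)$ at $t=\frac12$, and is at most $\alpha\lambda|Y_i(t)|$ for all $t\ge\frac12$.

**Proof of Lemma 7.** Write $Y_i=Y_i(\frac12)\sim N(u_i,2)$ and $s_i=\lambda|u_i|$. Let $F(s)=\psi(s)(1-e^{-s})$, an increasing function. By (12), $\mathbb Ee^{-\lambda\zeta_i}=1-\mathbb EF(\lambda|Y_i|)$. We claim that for small $\lambda$,
$$-\log\mathbb Ee^{-\lambda\zeta_i}\ge2\alpha\lambda^2-C\lambda^3+c\min(s_i^2,s_i). \tag{13}$$

For all $s\ge0$ we have $F(s)\ge\alpha s^2-Cs^3$. Hence
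$$\mathbb EF(\lambda|Y_i|)\ge\alpha(s_i^2+2\lambda^2)-C(s_i^3+\lambda^3).$$
This proves (13) when $s_i\le s_0$, for a small universal $s_0$.

The function $-s^{-1}\log(1-F(s))$ is continuous and positive, and tends to $1$ at infinity. So there is $c_1>0$ with $1-F(s)\le e^{-c_1s}$ for $s\ge s_0/2$. Also $P(|Y_i|<|u_i|/2)\le e^{-u_i^2/16}$. For $s_i>s_0$ and small $\lambda$, it follows that
$$\mathbb Ee^{-\lambda\zeta_i}\le e^{-c_1s_i/2}+e^{-s_i^2/(16\lambda^2)}\le e^{-c_1s_i/4}\le e^{-2\alpha\lambda^2-c_1s_i/8}.$$
This completes the proof of (13).

The vector $s=(s_i)$ has norm $Kr$, and $\sum_i\min(s_i^2,s_i)\ge\min(|s|^2,|s|)\ge Kr-1$. For large $d$ we have $\lambda^3d\le1$. Markov's inequality and (13) give
$$P_u(\mathcal E)\le e^{2\alpha\lambda^2d+1}\prod_i\mathbb Ee^{-\lambda\zeta_i}\le Ce^{-cKr}.$$

At $u=0$, (12) gives $\mathbb E\zeta_i\le2\alpha\lambda$ and $\mathbb E\zeta_i^2e^{\zeta_i}\le C\lambda$. So $\mathbb Ee^{v\zeta_i}\le\exp(2\alpha\lambda v+C\lambda v^2)$ for $0<v\le1$. Since $\lambda d=K^2/\lambda$,
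$$P_0(\mathcal E^c)\le\exp\big(-(v-CK^2v^2)/\lambda\big).$$
Take $v$ to be a small multiple of $K^{-2}$. ∎

**Proof of Theorem 2.** In this model, $R_m(\theta)=\frac md\,\mathbb E_\theta|\hat\theta-\theta|^2$.

*Lower bound.* Put $\delta=d/m$, $u=\theta/\sqrt\delta$ and $\hat u=\hat\theta/\sqrt\delta$, so that $R_m=\mathbb E_u|\hat u-u|^2$. Let $T_i=\delta N_i$, and let $B_i$ be $\sqrt\delta$ times the sum of the labels at $e_i$. When $T_i>0$, the coordinate $\hat u_i$ is $B_i/T_i$ clipped to $[-\delta^{-1/2},\delta^{-1/2}]$.

Set $v=20\sqrt d$ and $t=v^{-2}$. By safety, for large $m$ the normalized error is at most $2d$ at $u=0$ and at each $u=ve_i$. We first show that $P_0(T_i\ge t)\ge\frac12$.

Suppose not. Since $P_0(|\hat u_i|>v/2)\le0.02$, the event $E=\{T_i<t,\ |\hat u_i|\le v/2\}$ has $P_0(E)\ge0.48$. The likelihood ratios of $\pm ve_i$ against $0$ are $\ell_\pm=\exp(\pm vB_i-v^2T_i/2)$. On $E$ we have $\ell_+\ell_-\ge e^{-1}$. By Cauchy–Schwarz,
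$$P_0(E)^2\le e\,P_{ve_i}(E)\,P_{-ve_i}(E)\le e\,P_{ve_i}(E).$$
So $P_{ve_i}(E)\ge0.08$, and the normalized error at $ve_i$ is at least $0.08\,v^2/4=8d$. This is a contradiction.

Now work under $u=0$, with all labels generated in advance. Let $k=\lceil t/\delta\rceil$, and let $G_i$ be $\sqrt\delta$ times the sum of the first $k$ labels at $e_i$. It is a centered Gaussian with variance at least $t$. The running sum of the labels received at $e_i$ is a martingale, so optional stopping gives
$$\mathbb E|B_i|\ge\mathbb E\big[|G_i|\,\mathbf 1\{N_i\ge k\}\big]\ge c\sqrt t .$$
The last step uses $P_0(N_i\ge k)\ge\frac12$ and $P_0(|G_i|\ge0.3\sqrt t)\ge\frac34$.

Thus $Z=\frac1d\sum_i|B_i|$ satisfies $\mathbb EZ\ge c/\sqrt d$. It also satisfies $\mathbb EZ^2\le\frac1d\sum_i\mathbb EB_i^2=\frac1d\sum_i\mathbb ET_i\le1$. Since $\sum_iT_i\le d$, whenever $Z>0$ some queried coordinate has $|B_i|/T_i\ge Z$. Hence
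$$|\hat u|\ge\min(Z,\delta^{-1/2})\ge Z-\sqrt\delta Z^2 .$$
Therefore $\liminf_mR_m(0)\ge\liminf_m(\mathbb E|\hat u|)^2\ge c/d$.

*Upper bound.* For $d$ below any fixed constant, equal allocation suffices. For large $d$, we show that Algorithm 2 has risk at most $d$ everywhere and at most $C/d$ at the origin. We then implement it with labels.

For $t\ge1$, define
$$G_i(t)=\mathbf 1\{\tau_i>t\}\sup_{s\ge t}\big(W_i(s)/s\big)^2,\qquad G(t)=\sum_iG_i(t).$$
By time inversion, the supremum has the law of $t^{-1}\sup_{v\le1}W_i(v)^2$. So (12) gives $\mathbb EG_i(t)^j\le C\lambda(|u_i|+t^{-1/2})t^{-j}$ for $j=1,2$. The $G_i(t)$ are independent and $\sum_i|u_i|\le dr$, so
$$\|G(t)\|_{L^2}\le\frac Ct\Big(1+K\sqrt d\,(r+t^{-1/2})\Big). \tag{14}$$

**Step 1: the risk is at most $d$.** Off $\mathcal E$, the loss is that of the block rule. On $\mathcal E$, a path stopped at $\tau_i$ has loss $u_i^2$, and any other path has loss at most $G_i(1)$. By (5), (14), Lemma 7 and Cauchy–Schwarz, the risk is at most
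$$d-\frac{\kappa d}{(1+r^2)^2}+Cd\,r^2e^{-cKr}+CK\sqrt d\,(1+r)e^{-cKr/2}.$$
As $K\to\infty$, we have $\sup_{r\ge0}r^2(1+r^2)^2e^{-cKr}\to0$. Fix a universal $K$ for which the third term is at most half of $\kappa d(1+r^2)^{-2}$ for all $r$. For large $d$, the same is true of the fourth term. So the risk is at most $d$ for every $u$. From now on, constants absorb $K$.

**Step 2: the risk at the origin.** Off $\mathcal E$, the loss is at most $\sum_i\sup_{s\ge1/2}(W_i(s)/s)^2$, whose $L^2$ norm is at most $Cd$. By Lemma 7, this event contributes at most $Cde^{-c\sqrt d}\le C/d$.

On $\mathcal E$, the loss is zero if $T=\infty$. If $T<\infty$, then $\sum_i(\tau_i\wedge T)=d$ and some $\tau_i$ exceeds $T$, so $1\le T\le d$. Let $t\in[1,d]$ be a power of two. On $\mathcal E\cap\{t\le T<2t\}$, the loss is at most $G(t)$, and $\sum_i(\tau_i\wedge2t)\ge d$.

We have $P_0(\tau_i>s)\le C\lambda/\sqrt s$ for all $s>0$. This follows from (12) when $s\ge2t_0$, and it is trivial otherwise because $t_0\le\lambda^2$. Hence $\mathbb E(\tau_i\wedge2t)\le C\lambda\sqrt t$. Apply Markov's inequality to $\exp\big(\sum_i(\tau_i\wedge2t)/(2t)\big)$, using $e^x\le1+2x$ on $[0,1]$. This gives
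$$P_0(T<2t)\le\exp\Big(-\frac d{2t}+C\sqrt{d/t}\Big).$$
By (14) and Cauchy–Schwarz, the contribution of $\mathcal E$ is at most
$$\frac Cd\sum_{x}x\,(1+\sqrt x)\,e^{-x/4+C\sqrt x}\le\frac Cd,$$
where $x=d/t$ runs over a geometric sequence of ratio $2$ in $[1,d]$.

**Step 3: implementation with labels.** Put $\delta=d/(m-d)$ and $u=\theta/\sqrt\delta$. Use $\sqrt\delta$ times the $k$th label at $e_i$ as the increment of $B_i$ over $[(k-1)\delta,k\delta]$. The learner fills in each interval with an independent Brownian bridge, which requires no knowledge of $u$. The resulting paths have exactly the law of Section 5.

A label is queried when the rule enters its interval. Thus $N_i=\lceil T_i/\delta\rceil$, and $\sum_iN_i\le d/\delta+d=m$. Clipping can only reduce the error, so
$$R_m(\theta)\le\frac m{m-d}\ \mathbb E\sum_i\Big(\frac{W_i(N_i\delta)}{N_i\delta}\Big)^2 .$$
We have $T_i\in[t_0,d]$ and $0\le N_i\delta-T_i\le\delta$. For $\delta\le1$, replacing $N_i\delta$ by $T_i$ changes the $i$th term by at most the modulus of continuity of $(W_i(t)/t)^2$ on $[t_0,d+1]$ at scale $\delta$. The mean of this modulus does not depend on $u$, and it tends to zero by dominated convergence.

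Steps 1 and 2 therefore give $\sup_{\theta\in\Theta}R_m(\theta)\le d+o(1)$ and $R_m(0)\le C/d+o(1)$. ∎
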